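\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Rem}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\overline{B}}

\begin{document}
\title[Moving balls and time optimal control]{Moving balls and the exterior sphere condition in time optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Lipschitz differential inclusion with compact convex values, whose Hamiltonian $H(x,p)$ is semiconvex in $x$ and has a $p$-gradient that is Lipschitz in $x$. Cannarsa and Nguyen proved that, outside the target and on open sets where the minimum time function is finite and continuous, its hypograph satisfies an exterior sphere condition, provided the target or the velocity sets have a uniform inner ball property. We give a short proof of both cases at once, with an explicit radius and without the maximum principle or dual arcs. It rests on one pointwise inequality, which implies that the attainable set from a ball is a union of equal balls whose centres solve an auxiliary differential inclusion.
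\end{abstract}
\maketitle

\section{Introduction}
Let $F:\R^n\rightrightarrows\R^n$ be a Lipschitz multifunction with nonempty compact convex values, and let $\cS\subset\R^n$ be a nonempty closed target. We consider the problem of driving the trajectories of
\begin{equation}\label{System}
\dot y(t)\in F(y(t))\quad\text{a.e. }t\ge0,\qquad y(0)=x,
\end{equation}
to $\cS$ as fast as possible. Its value is the \emph{minimum time function}
\[
T(x)=\inf\{t\ge0\ |\ y(t)\in\cS\text{ for some solution $y(\cdot)$ of \eqref{System}}\}\in[0,\infty].
\]
We write $\cC=\{x\notin\cS\ |\ T(x)<\infty\}$, and we denote the Hamiltonian by
\[
H(x,p)=\max_{v\in F(x)}\langle v,p\rangle .
\]

For smoothly parameterized dynamics and a target with the inner ball property, Cannarsa and Sinestrari \cite{CS} proved that $T(\cdot)$ is locally semiconcave under Petrov's controllability condition. If $T(\cdot)$ is merely continuous, the natural substitute for semiconcavity is an exterior sphere condition for the hypograph. This point of view was developed by Colombo and Nguyen \cite{CoN} and by Nguyen \cite{N}, who showed that the condition still gives second order Taylor expansions almost everywhere.

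For inclusions with no smooth parameterization, Cannarsa and Wolenski \cite{CW} proposed placing the regularity assumptions on $H$. In that framework, Cannarsa and Nguyen obtained the exterior sphere condition in two situations: when $\cS$ has the inner ball property \cite[Theorem~4.1]{CN}, and when the sets $F(x)$ have it \cite[Theorem~4.9]{CN}.

Their proof takes a dual arc from the nonsmooth maximum principle \cite{C}, splits the Hamiltonian inclusion by a lemma of \cite{CW}, and transports a normal to the target along an optimal trajectory. The transported vector is lifted to the hypograph by separate estimates for $T(y)<T(x)$ and $T(y)\ge T(x)$, and local maxima of $T(\cdot)$ are reached by approximation. The second situation requires a further construction, modeled on Cannarsa and Frankowska \cite{CF}, and an exhaustion argument. The later treatments known to us, \cite[Theorem~4.1]{CMN} and, for exit time problems with smooth dynamics, \cite{CMzN}, also transport normals along dual arcs.

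The purpose of this paper is to prove both theorems by a single elementary argument. We move a ball instead of a normal. The ball $\cB(z(t),\rho(t))$ remains attainable as long as its boundary does not advance faster than the dynamics allows, that is,
\begin{equation}\label{speed}
\langle\dot z,q\rangle+\dot\rho\le H(z+\rho q,q)\qquad\text{for all unit vectors }q.
\end{equation}
The key observation (Lemma~\ref{key}) is that, if $\rho(\cdot)$ solves a suitable Riccati equation, then $\dot z$ can be chosen so that \eqref{speed} holds with \emph{equality in any one prescribed direction}. Hence the ball can keep up with any trajectory. If it follows a reversed optimal trajectory, it sweeps out a tube in the epigraph of $T(\cdot)$, and this tube yields the exterior sphere. From the theory of differential inclusions we use only existence and compactness of solutions.

Several ingredients are borrowed. The rule by which one arc follows another is the extremal aiming of Krasovskii and Subbotin \cite{KS}; see also \cite[Chapter~4]{CLSW}. Inner tubes that touch the boundary of the attainable set appear, for linear systems and with ellipsoidal sections, in the work of Kurzhanski and Varaiya \cite{KV}. That attainable sets inherit inner balls from the velocity sets goes back to \cite{CF}; see also \cite{L}. The form of the normal vector, and the rate $K+2K_1$ in the equation for the radius, are those of \cite{CN}. What we add is Lemma~\ref{key} and its use in place of the maximum principle.

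Section~\ref{notation} collects the definitions and the existence theorem. Section~\ref{Pre} lists the hypotheses and derives the key inequality. The theorems are proved in Section~\ref{main}.

\section{Notation and preliminary results}\label{notation}
We denote by $\cB(z,\rho)$ the closed ball with centre $z$ and radius $\rho\ge0$. Solutions of differential inclusions are understood to be absolutely continuous. A function $u$ on a convex set is \emph{semiconcave} with constant $c$ if $u-c|\cdot|^2$ is concave, and \emph{semiconvex} if $-u$ is semiconcave.

A closed set $Q\subset\R^n$ has the \emph{inner ball property of radius $\rho\ge0$} if each point of $\partial Q$ lies in a closed ball of radius $\rho$ contained in $Q$.\footnote{In \cite{CN} the property is phrased through proximal normals to the closure of $\R^n\setminus Q$. It is used there in the form given here, at every point of $\partial Q$; see the beginning of the proof of \cite[Lemma~4.4]{CN}.} Every closed set has this property with $\rho=0$.

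\begin{Definition}\label{External}
Let $\Omega\subset\R^n$ be open, and let $u:\Omega\to\R$ and $\theta:\Omega\to(0,\infty)$ be continuous. The hypograph of $u$ satisfies the $\theta(\cdot)$-exterior sphere condition if for each $x\in\Omega$ there is $\zeta\in\R^{n+1}\setminus\{0\}$ such that
\[
\big\langle\zeta,(y-x,\beta-u(x))\big\rangle\le\frac{|\zeta|}{2\theta(x)}\big(|y-x|^2+|\beta-u(x)|^2\big)
\]
for all $y\in\Omega$ and $\beta\le u(y)$.
\end{Definition}
In other words, $\zeta$ is a proximal normal to the hypograph, realized by a ball of radius $\theta(x)$.

The next result is classical; see \cite[Chapter~2]{AC} or \cite[Section~4.1]{CLSW}.

\begin{Proposition}\label{existence}
Let $\Gamma:[t_0,t_1]\times\R^n\rightrightarrows\R^n$ have closed graph and nonempty convex values, and suppose that, for some constant $C$, $|v|\le C(1+|z|)$ whenever $v\in\Gamma(t,z)$. Then the solutions of $\dot z\in\Gamma(t,z)$ on $[t_0,t_1]$ with a prescribed value at $t_0$ form a nonempty set, which is compact for uniform convergence. By time reversal, the same holds if the value is prescribed at $t_1$.
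\end{Proposition}

Given a continuous map $d:[t_0,t_1]\times\R^n\to\R^n$, we say that a solution of $\dot z\in\Gamma(t,z)$ is \emph{aimed along $d$} if, for a.e.\ $t$, the velocity $\dot z(t)$ maximizes $\langle\,\cdot\,,d(t,z(t))\rangle$ over $\Gamma(t,z(t))$. The map $d$ is allowed to vanish.

\begin{Corollary}\label{aiming}
If, in addition, $\Gamma$ is continuous for the Hausdorff distance, then there is a solution aimed along $d$ with any prescribed value at $t_0$, or at $t_1$.
\end{Corollary}
\begin{proof}
The maximum of $\langle\,\cdot\,,d(t,z)\rangle$ over $\Gamma(t,z)$ is continuous in $(t,z)$. So the sets of maximizers, which are nonempty and convex, form a multifunction with closed graph. Apply Proposition~\ref{existence} to it.
\end{proof}

\section{Hypotheses and some consequences}\label{Pre}
The first two groups of assumptions are those of \cite{CN}.

\smallskip
\noindent{\bf Hypotheses (F):}
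\begin{enumerate}
\item[(F1)] The values of $F$ are nonempty compact convex sets.
\item[(F2)] $F$ is $K$-Lipschitz for the Hausdorff distance, so that
\begin{equation}\label{HLip}
|H(y,p)-H(x,p)|\le K|p|\,|y-x|\qquad\forall x,y,p\in\R^n.
\end{equation}
\end{enumerate}
\noindent{\bf Hypotheses (H):} there are $c_0,K_1\ge0$ such that, for all $p\ne0$,
\begin{enumerate}
\item[(H1)] $H(\cdot,p)$ is semiconvex with constant $c_0|p|$;
\item[(H2)] $F_p(x):=\nabla_pH(x,p)$ exists for all $x$, and $F_p(\cdot)$ is $K_1$-Lipschitz.
\end{enumerate}
To treat the two theorems together we add a condition with a parameter $R\ge0$. It is no restriction when $R=0$.

\smallskip
\noindent{\bf Hypothesis (R):} every $F(x)$ has the inner ball property of radius $R$.

\smallskip
If $F$ satisfies these hypotheses, then so does $-F$, with the same constants. Its Hamiltonian is $H^-(x,p)=H(x,-p)$.

By (F), there is $K_2>0$ such that $|v|\le K_2(1+|x|)$ for all $v\in F(x)$. The compactness statement in Proposition~\ref{existence} then shows that the infimum defining $T(x)$ is attained whenever it is finite. In particular, $T>0$ outside $\cS$, and an optimal trajectory from $x\in\cC$ ends on $\partial\cS$.

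Let $p$ and $q$ be unit vectors. By (H1), the function $y\mapsto H(y,p)+c_0|y-x|^2$ is convex. Any subgradient $\xi$ of it at $x$ satisfies
\begin{equation}\label{sub}
H(y,p)\ge H(x,p)+\langle\xi,y-x\rangle-c_0|y-x|^2\quad\forall y\in\R^n,\qquad|\xi|\le K.
\end{equation}
The bound on $\xi$ comes from \eqref{HLip}, with $y=x+\varepsilon\xi$ and $\varepsilon\downarrow0$.

By (H2), $F_p(y)$ is the unique maximizer of $\langle\cdot,p\rangle$ over $F(y)$. Being a boundary point, it lies in a ball of radius $R$ contained in $F(y)$. It maximizes $\langle\cdot,p\rangle$ over that ball too, so the centre is $F_p(y)-Rp$. Therefore
\begin{equation}\label{roll}
F_p(y)+R(q-p)\in F(y).
\end{equation}

Now, for $z\in\R^n$ and $\rho\ge0$, define
\begin{align*}
g(\rho)&=R-(K+2K_1)\rho-2c_0\rho^2,\\
G(z,\rho)&=\big\{w\in\R^n\ \big|\ \langle w,q\rangle+g(\rho)\le H(z+\rho q,q)\text{ whenever }|q|=1\big\}.
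\end{align*}
These are the velocities of the centre allowed by \eqref{speed} when $\dot\rho=g(\rho)$. We show that each of the constraints defining $G(z,\rho)$ is attained.

\begin{Lemma}\label{key}
Assume (F), (H) and (R). Then $G(z,\rho)$ is nonempty, compact and convex, and for every unit vector $p$
\begin{equation}\label{support}
\max_{w\in G(z,\rho)}\langle w,p\rangle=H(z+\rho p,p)-g(\rho).
\end{equation}
\end{Lemma}
\begin{proof}
Compactness and convexity are clear. Put $x=z+\rho p$, take $\xi$ as in \eqref{sub}, and let
\[
w=F_p(x)+\rho\xi-\big(g(\rho)+\rho\langle\xi,p\rangle\big)p .
\]
Then $\langle w,p\rangle=H(x,p)-g(\rho)$, so it suffices to show that $w\in G(z,\rho)$.

Given a unit vector $q$, put $y=z+\rho q$ and $\delta=1-\langle p,q\rangle\ge0$. Thus
\[
y-x=\rho(q-p),\qquad|q-p|^2=2\delta,\qquad\langle q-p,q\rangle=-\langle q-p,p\rangle=\delta .
\]
From \eqref{roll}, \eqref{sub} and (H2), in this order, we get
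\begin{align*}
H(y,q)&\ge H(y,p)+\langle F_p(y),q-p\rangle+R\delta,\\
H(y,p)&\ge H(x,p)+\rho\langle\xi,q-p\rangle-2c_0\rho^2\delta,\\
\langle F_p(y),q-p\rangle&\ge\langle F_p(x),q-p\rangle-2K_1\rho\,\delta.
\end{align*}
Adding the three inequalities gives
\begin{align*}
H(y,q)&\ge H(x,p)+\langle F_p(x)+\rho\xi,q-p\rangle+\big(g(\rho)+K\rho\big)\delta\\
&=H(x,p)+\langle w,q-p\rangle+\rho\big(K-\langle\xi,p\rangle\big)\delta\\
&\ge\langle w,q\rangle+g(\rho).\qedhere
\end{align*}
\end{proof}

The Hausdorff distance between compact convex sets equals the uniform distance between their support functions on the unit sphere. Hence \eqref{support} and \eqref{HLip} show that $G$ is continuous. Moreover,
\begin{equation}\label{Gbound}
|w|\le K_2(1+|z|+\rho)+|g(\rho)|\qquad\forall w\in G(z,\rho).
\end{equation}

Finally, given $\rho_0\ge0$, let $\rho(\cdot)$ be the solution of
\begin{equation}\label{Riccati}
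\dot\rho=g(\rho),\qquad\rho(0)=\rho_0 .
\end{equation}
Since $g(0)=R\ge0$ and $g\le R$ on $[0,\infty)$, this solution exists and is nonnegative for all $t\ge0$. It is positive for $t>0$ if $\rho_0+R>0$. Also $\ddot\rho=g'(\rho)\dot\rho$ with $g'(\rho)\le0$, whence
\begin{equation}\label{rhodot}
|\dot\rho(t)|\le|g(\rho_0)|\qquad\forall t\ge0.
\end{equation}
We call \emph{centre arc} of $F$ any solution of
\[
\dot z(t)\in G(z(t),\rho(t)).
\]
Corollary~\ref{aiming} applies both to this inclusion and to \eqref{System}.

\section{Main results}\label{main}
\subsection{Part I}
We begin with targets that have inner balls. The following is \cite[Theorem~4.1]{CN}.

\begin{Theorem}\label{main1}
Assume (F) and (H), and let the nonempty closed set $\cS$ have the inner ball property of radius $\rho_0>0$. If $T(\cdot)$ is continuous on an open set $\cO\subseteq\cC$, then there is a continuous function $\rho_T:\cO\to(0,\infty)$ such that the hypograph of $T_{|\cO}$ satisfies the $\rho_T(\cdot)$-exterior sphere condition.
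\end{Theorem}

\begin{Rem}\rm
The radius is given by \eqref{rhoT} below, with $R=0$. It is determined by $|x|$, $T(x)$ and $c_0,K,K_1,K_2,\rho_0$. It stays away from zero as long as $|x|$ and $T(x)$ are bounded.
\end{Rem}

\begin{Corollary}\label{SC}
In the setting of Theorem~\ref{main1}, local Lipschitz continuity of $T(\cdot)$ on $\cO$ implies local semiconcavity on $\cO$.
\end{Corollary}

The proof of the theorem consists of two lemmas. We state them for any $R\ge0$, so that they also serve in Part II. The first says that the moving balls consist of attainable points, and that they can follow any trajectory.

\begin{Lemma}\label{balls}
Assume (F), (H) and (R), and let $\rho_0\ge0$ and $\tau\ge0$.
\begin{enumerate}
\item[(i)] Given a centre arc $z(\cdot)$ on $[0,\tau]$ and a point $\bar y\in\cB(z(\tau),\rho(\tau))$, there is a trajectory $y(\cdot)$ of $F$ such that $y(\tau)=\bar y$ and
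\begin{equation}\label{inside}
|y(t)-z(t)|\le\rho(t)\qquad\forall t\in[0,\tau].
\end{equation}
\item[(ii)] Given a trajectory $y(\cdot)$ of $F$ on $[0,\tau]$ and a point $z_0$ with $|y(0)-z_0|\le\rho_0$, there is a centre arc $z(\cdot)$ such that $z(0)=z_0$ and \eqref{inside} holds.
\end{enumerate}
\end{Lemma}
\begin{proof}
For any trajectory $y(\cdot)$ and any centre arc $z(\cdot)$, consider the absolutely continuous function $\eta=\max\{|y-z|-\rho,0\}$. Its derivative vanishes a.e.\ on $\{\eta=0\}$. On $\{\eta>0\}$ put $p=(y-z)/|y-z|$. Almost everywhere on this set,
\[
\dot\eta=\langle\dot y,p\rangle-\big(\langle\dot z,p\rangle+g(\rho)\big),
\]
where
\begin{equation}\label{two}
\langle\dot y,p\rangle\le H(y,p),\qquad\langle\dot z,p\rangle+g(\rho)\le H(z+\rho p,p).
\end{equation}
Since $y-(z+\rho p)=\eta p$, the two right-hand sides in \eqref{two} differ by at most $K\eta$.

(i) Take $y(\cdot)$ with $y(\tau)=\bar y$, aimed along $d(t,y)=y-z(t)$. The first inequality in \eqref{two} becomes an equality, so $\dot\eta\ge-K\eta$ a.e. Thus $e^{Kt}\eta(t)$ is nonnegative, nondecreasing and zero at $\tau$. Hence $\eta\equiv0$.

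(ii) Take $z(\cdot)$ with $z(0)=z_0$, aimed along $d(t,z)=y(t)-z$. By Lemma~\ref{key}, the second inequality in \eqref{two} becomes an equality, so $\dot\eta\le K\eta$ a.e. As $\eta(0)=0$, again $\eta\equiv0$.
\end{proof}

The second lemma produces the exterior sphere. It needs no continuity of $T(\cdot)$.

\begin{Lemma}\label{sphere}
Assume (F), (H) and (R), and let $\cS$ have the inner ball property of radius $\rho_0\ge0$, where $\rho_0+R>0$. For $\bar x\in\cC$ put $r=T(\bar x)$ and
\begin{equation}\label{rhoT}
\begin{split}
M&=\big[K_2\big(1+|\bar x|+2\rho(r)\big)+2|g(\rho_0)|\big]e^{K_2(r+1)},\\
\rho_T(\bar x)&=\Big(2+KM+\frac{1+M^2}{\rho(r)}\Big)^{-1}.
\end{split}
\end{equation}
Then there is a unit vector $p$ such that $\lambda:=H(\bar x,-p)\ge0$ and
\begin{equation}\label{goal}
-\langle p,y-\bar x\rangle+\lambda(\beta-r)\le\frac{|(-p,\lambda)|}{2\rho_T(\bar x)}\big(|y-\bar x|^2+|\beta-r|^2\big)
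\end{equation}
for all $y\notin\cS$ and all real $\beta\le T(y)$.
\end{Lemma}
\begin{proof}
\emph{Step 1: the tube.} Reversing an optimal trajectory, we obtain a trajectory of $-F$ on $[0,r]$ that goes from a point of $\partial\cS$ to $\bar x$. Its initial point lies in a ball $\cB(z_0,\rho_0)\subseteq\cS$. Lemma~\ref{balls}(ii) gives a centre arc $z(\cdot)$ of $-F$ with $z(0)=z_0$ and $|\bar x-z(r)|\le\rho(r)$.

By Lemma~\ref{balls}(i), each point of $\cB(z(t),\rho(t))$ is reached from $\cS$ at time $t$ by a trajectory of $-F$. So $T\le t$ on this ball. Consequently,
\begin{equation}\label{outside}
|y-z(t)|\ge\rho(t)\qquad\text{if }y\notin\cS\text{ and }0\le t\le T(y),
\end{equation}
for all $t$ at which $z(\cdot)$ is defined. Here the case $t=T(y)$ follows by continuity in $t$, because $T(y)>0$. In particular, $\bar x=z(r)+\rho(r)p$ for a unit vector $p$.

Prolong $z(\cdot)$ to $[r,r+1]$ as a centre arc of $-F$ aimed along the constant vector $p$. The argument for \eqref{outside} applies to the prolonged arc as well.

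\emph{Step 2: the advance of the tube in the direction $p$.} By \eqref{Gbound} and \eqref{rhodot},
\[
|\dot z|+|\dot\rho|\le N:=K_2(1+|z|+\rho)+2|g(\rho_0)|,
\]
so that $|\dot N|\le K_2N$. Since $|z(r)|\le|\bar x|+\rho(r)$, it follows that $|\dot z|+|\dot\rho|\le M$ a.e.\ on $[0,r+1]$.

The arc $b(t)=z(t)+\rho(t)p$ is therefore $M$-Lipschitz, and $b(r)=\bar x$. It satisfies $\langle\dot b,p\rangle\le H^-(b,p)$ a.e., with equality a.e.\ on $[r,r+1]$ by Lemma~\ref{key}. Hence, for $t\in[0,r+1]$ on either side of $r$,
\begin{equation}\label{advance}
\langle p,b(t)-\bar x\rangle\ge\int_r^tH^-(b(s),p)\,ds\ge\lambda(t-r)-\frac{KM}{2}|t-r|^2,
\end{equation}
where the last step uses \eqref{HLip}.

\emph{Step 3: the estimate.} Let $y\notin\cS$ and $0\le\beta\le\min\{T(y),r+1\}$. Write $y-z(\beta)=\rho(r)p+u$, so that $u=(y-\bar x)-(z(\beta)-z(r))$ and
\[
|u|^2\le(1+M^2)\big(|y-\bar x|^2+|\beta-r|^2\big).
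\]
By \eqref{outside},
\[
\rho(\beta)\le|y-z(\beta)|\le\frac{|y-z(\beta)|^2+\rho(r)^2}{2\rho(r)}=\langle p,y-z(\beta)\rangle+\frac{|u|^2}{2\rho(r)},
\]
that is, $\langle p,b(\beta)-y\rangle\le|u|^2/(2\rho(r))$. Subtracting \eqref{advance} with $t=\beta$, we find
\[
-\langle p,y-\bar x\rangle+\lambda(\beta-r)\le\frac12\Big(KM+\frac{1+M^2}{\rho(r)}\Big)\big(|y-\bar x|^2+|\beta-r|^2\big).
\]
This gives \eqref{goal} for $0\le\beta\le r+1$, because $|(-p,\lambda)|\ge1$.

Taking $y=\bar x$ and letting $\beta\uparrow r$ shows that $\lambda\ge0$. Thus \eqref{goal} for $\beta=0$ implies \eqref{goal} for $\beta<0$. For $\beta>r+1$, \eqref{goal} follows from the Cauchy--Schwarz inequality, since then $|(y-\bar x,\beta-r)|\ge1\ge2\rho_T(\bar x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}]
Apply Lemma~\ref{sphere} with $R=0$ at each $\bar x\in\cO$, and take $\zeta=(-p,\lambda)$ in Definition~\ref{External}. The radius \eqref{rhoT} is a positive continuous function of $(\bar x,r)\in\R^n\times(0,\infty)$. Since $T(\cdot)$ is positive and continuous on $\cO$, so is $\rho_T(\cdot)$.
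\end{proof}

In \cite{CN}, Corollary~\ref{SC} is deduced from a theorem of Nour, Stern and Takche \cite{NST}. We include the direct argument.

\begin{proof}[Proof of Corollary~\ref{SC}]
Let $B$ be an open ball with closure in $\cO$, on which $T(\cdot)$ is $L$-Lipschitz. For $\bar x\in B$, the quantities $\lambda$ and $1/\rho_T(\bar x)$ are uniformly bounded. So \eqref{goal} gives a constant $C$ such that
\[
-\langle p,y-\bar x\rangle+\lambda\big(T(y)-T(\bar x)\big)\le C|y-\bar x|^2\qquad\forall\bar x,y\in B,
\]
where $p$ and $\lambda$ depend on $\bar x$. Choosing $y=\bar x-\varepsilon p$ and letting $\varepsilon\downarrow0$ yields $\lambda L\ge1$. Therefore
\[
T(y)\le T(\bar x)+\langle p/\lambda,y-\bar x\rangle+CL|y-\bar x|^2 .
\]
Thus $T-CL|\cdot|^2$ is touched from above by an affine function at each point of $B$, and so it is concave on $B$.
\end{proof}

The following example shows that the radius in Lemma~\ref{balls} can be optimal.

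\smallskip
\noindent\textbf{Example 1.} In $\R^2$ let $F(x)=\{(x_1,-x_2)\}$. Then $K=K_1=1$ and $c_0=R=0$, so $\rho(t)=\rho_0e^{-3t}$. The set attained from $\cB(0,\rho_0)$ at time $t$ is bounded by an ellipse with semi-axes $\rho_0e^{t}$ and $\rho_0e^{-t}$. Its least radius of curvature is exactly $\rho_0e^{-3t}$. Note that the only trajectory issuing from the origin is constant, so centre arcs need not be trajectories.

\subsection{Part II}
We now let the target be any nonempty closed set and assume (R) with $R>0$. Accordingly, we take $\rho_0=0$ in \eqref{Riccati}. The moving balls start as points and open up at once: $\rho(t)>0$ for all $t>0$, and $\rho(t)=Rt+O(t^2)$ as $t\downarrow0$. Let
\[
\cA_t(\cS)=\{y(t)\ |\ y(\cdot)\text{ is a trajectory of $-F$ with }y(0)\in\cS\}
\]
be the set attained at time exactly $t$ by the reversed dynamics.

\begin{Theorem}\label{ATT}
Assume (F), (H) and (R) with $R>0$. For every $t>0$, the set $\cA_t(\cS)$ is a union of closed balls of radius $\rho(t)$.
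\end{Theorem}
\begin{proof}
Let $y(\cdot)$ be a trajectory of $-F$ with $y(0)\in\cS$. Lemma~\ref{balls}(ii) gives a centre arc of $-F$ with $z(0)=y(0)$ and $y(t)\in\cB(z(t),\rho(t))$. By Lemma~\ref{balls}(i), this ball is contained in $\cA_t(\cS)$.
\end{proof}

\begin{Rem}\rm
The corresponding statements in \cite[Theorem~4.7 and Corollary~4.8]{CN} concern the union $\bigcup_{0\le s\le t}\cA_s(\cS)$ for small $t$. This union equals $\cA_t(\cS)$ if $0\in F(x)$ for all $x\in\cS$, but in general it may lack the inner ball property. For instance, if $n\ge2$, $\cS=\{0\}$ and $F\equiv\cB(v,R)$ with $|v|>R$, it has a conical vertex at the origin. This does not affect the next theorem, which is \cite[Theorem~4.9]{CN}, since our proof does not use these unions.
\end{Rem}

\begin{Theorem}\label{main2}
Assume (F), (H) and (R) with $R>0$, and let $\cS$ be nonempty and closed. If $T(\cdot)$ is continuous on an open set $\cO\subseteq\cC$, then the hypograph of $T_{|\cO}$ satisfies the $\rho_T(\cdot)$-exterior sphere condition, where $\rho_T:\cO\to(0,\infty)$ is the continuous function given by \eqref{rhoT} with $\rho_0=0$.
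\end{Theorem}
\begin{proof}
Every closed set has the inner ball property of radius $0$. Hence Lemma~\ref{sphere} applies with $\rho_0=0$, and we conclude as in the proof of Theorem~\ref{main1}.
\end{proof}

The proof of Corollary~\ref{SC} now applies without change.

\begin{Corollary}
In the setting of Theorem~\ref{main2}, local Lipschitz continuity of $T(\cdot)$ on $\cO$ implies local semiconcavity on $\cO$.
\end{Corollary}

\end{document}
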